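# From Multipliers to Minimizers: Finite Linear Systems on Convex Sets and the Space $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed convex subsets $C$ of a Banach space on which the Kuhn-Tucker rule holds, with no constraint qualification, for every finite system of linear inequalities. Among the sets with nonempty interior, they are exactly the locally polyhedral ones. If $C$ has this property and is bounded, then either $C$ is weakly compact and all its finite-dimensional linear images are polytopes, or $C$ contains an isomorphic copy of the unit ball of $c_0$. Thus the Banach spaces with no copy of $c_0$ are precisely those in which, on bounded constraint sets, the unconditional existence of multipliers forces the existence of minimizers. They are also precisely those in which, on such sets, it forces the nonasymptotic Farkas' lemma. Boundedness cannot be replaced by the absence of recession directions.

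## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. A *finite linear system on $C$* is a system

$$\sigma:=\{a_i(x)\le b_i,\ i=1,\dots,m;\ x\in C\},$$

with $a_i\in X^*$ and $b_i\in\mathbb R$. We denote its solution set by $A$. Its characteristic cone is

$$K:=\operatorname{cone}\{(a_i,b_i),\ i=1,\dots,m\}+\operatorname{epi}\delta_C^*,$$

where $\delta_C^*$ is the support function of $C$. Dinh, Goberna and López [7] obtained a nonasymptotic Farkas' lemma and Kuhn-Tucker conditions, for general convex systems, from the closed cone constraint qualification:

(**C**) $K$ is weak\*-closed.

For consistent systems this condition is automatic when $C=X$. It is also automatic when $C$ is the intersection of a closed affine subspace with finitely many closed halfspaces (see [2, Section 2.5.7]). We ask which other constraint sets need no qualification.

We call $C$ a *Farkas set* if every consistent finite linear system on $C$ satisfies (**C**). We call $C$ a *Kuhn-Tucker set* if, for every finite linear system on $C$ and every $x\in A$, the normal cones satisfy

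$$N_A(x)=N_C(x)+\operatorname{cone}\{a_i\mid a_i(x)=b_i\}.\tag{1}$$

The latter means that every minimizer on $A$ of a continuous convex function has Lagrange multipliers. Every Farkas set is a Kuhn-Tucker set.

Neither definition asks that any problem have a solution, and for an individual system (**C**) does not produce minimizers [7, Example 5.7]. Our main result (Theorem 5.4) is that every bounded Kuhn-Tucker set in $X$ is weakly compact if and only if $X$ contains no isomorphic copy of $c_0$. In such spaces, which include the reflexive spaces and $L^1$, this gives a complete answer for bounded sets. The two classes coincide, and they consist of the closed convex sets all of whose finite-dimensional linear images are polytopes.

In Euclidean spaces that description follows from work of Mirkil [17] and Klee [15]. In infinite dimensions, the closest result is Fonf's theorem [11] that a space whose unit ball has polyhedral finite-dimensional sections contains $c_0$. It does not apply directly, because a Kuhn-Tucker set may have empty relative interior and nonpolyhedral planar sections. We show instead that every Kuhn-Tucker set has a locally polyhedral face with nonempty relative interior, and that modulo the directions of this face the set is locally relatively weakly compact.

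Section 2 collects the tools we need. Section 3 reduces both properties to systems with one constraint. Section 4 describes the faces of Kuhn-Tucker sets and characterizes those with nonempty interior. Section 5 contains the results on weak compactness and on the existence of minimizers.

## 2. Preliminaries

The closed unit ball of $X$ is $B_X$, and $Y^\perp\subset X^*$ is the annihilator of a subspace $Y$. The letter $L$ always stands for a continuous linear map from $X$ into some $\mathbb R^k$. For a nonempty convex set $D$, $x\in D$ and $u\in X^*$, put

$$Q_D(x):=\mathbb R_+(D-x),\qquad F_D(u):=\{y\in D\mid u(y)=\sup\nolimits_D u\}.$$

The normal cone $N_D(x)$ is the negative polar of $Q_D(x)$. The nonempty sets $F_D(u)$, including $D=F_D(0)$, are the *exposed faces* of $D$.

We write $Y_D$ for the closed linear span of $D-D$, and $\operatorname{ri}D$ for the interior of $D$ relative to $x+Y_D$. A *polyhedron* is a finite intersection of closed halfspaces. The set $D$ is *locally polyhedral* if near each of its points it coincides with a polyhedron.

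**Lemma 2.1** ([7, Theorems 3.1 and 4.1]). *The system $\sigma$ is consistent if and only if $(0,-1)$ is not in the weak\* closure of $K$. In that case this closure is $\operatorname{epi}\delta_A^*$.*

Now $(v,\alpha)\in K$ means that there is $\lambda\in\mathbb R^m_+$ with

$$v(y)-\alpha\le\sum_{i=1}^m\lambda_i\,(a_i(y)-b_i)\quad\text{for all }y\in C.\tag{2}$$

Hence a consistent $\sigma$ satisfies (**C**) exactly when every inequality $v\le\alpha$ valid on $A$ has a certificate (2). This formulation makes sense for any nonempty convex set $D$ in place of $C$, closed or not. If it holds for all consistent finite linear systems on $D$, we say that $D$ has the *Farkas property*. Polyhedra have it by the classical Farkas' lemma.

Taking $\alpha=v(x)$ and evaluating (2) at $x$, we see that (1) holds at all points of $A$ exactly when certificates exist for all $v$ attaining their maximum on $A$. So Farkas sets are Kuhn-Tucker sets.

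Both notions are invariant under translations and isomorphisms. By the Hahn-Banach theorem, they do not change if $X$ is replaced by a closed subspace containing $C$.

**Lemma 2.2** (Mirkil [17], Klee [15]).

(*i*) *A convex cone in $\mathbb R^k$ all of whose linear images are closed is polyhedral.*

(*ii*) *If $P\subset\mathbb R^k$ is convex and $Q_P(y)$ is polyhedral, then $P$ coincides with $y+Q_P(y)$ near $y$. A compact convex set for which this happens at every point is a polytope.*

**Lemma 2.3** (Bishop and Phelps [1], James [14]). *Let $D$ be a nonempty closed convex subset of a Banach space.*

(*i*) *The points of $D$ at which some nonzero continuous linear functional attains its maximum on $D$ are dense in the boundary of $D$.*

(*ii*) *If $D$ is bounded and every continuous linear functional attains its maximum on $D$, then $D$ is weakly compact.*

A norm is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope.

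**Lemma 2.4** (Fonf [11]; see also [12, Section 1]). *Let $X$ have an equivalent polyhedral norm.*

(*i*) *If $\dim X=\infty$, then $X$ contains an isomorphic copy of $c_0$.*

(*ii*) *If $X$ is separable, there are an equivalent norm and a sequence $(h_n)$ in its dual unit ball such that $\|x\|=\max_n h_n(x)$ for every $x\in X$.*

## 3. Reduction to One Constraint

**Theorem 3.1.** *A nonempty convex set $D\subset X$ has the Farkas property if and only if the following condition holds:*

(**E**) *If $u\in X^*$ attains its maximum $\beta$ on $D$, and $v\in X^*$ satisfies $v\le\alpha$ on $F_D(u)$, then $v-\alpha\le\lambda(\beta-u)$ on $D$ for some $\lambda\ge0$.*

**Proof.** Necessity follows by considering the single constraint $-u(x)\le-\beta$.

For sufficiency, we first check that (**E**) passes from $D$ to an exposed face $F=F_D(u)$. Let $u'$ attain its maximum $\beta'$ on $F$, and let $G:=F_F(u')$. By (**E**), $u'-\beta'\le\lambda(\beta-u)$ on $D$ for some $\lambda\ge0$. The affine function

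$$h:=(\beta'-u')+(\lambda+1)(\beta-u)$$

satisfies $h\ge\beta-u\ge0$ on $D$, and $h=\beta'-u'$ on $F$. So its zero set in $D$ is $G$. If $v\le\alpha$ on $G$, then (**E**) gives $v-\alpha\le\mu h$ on $D$ for some $\mu\ge0$. Restricting to $F$ proves the claim.

Now take a consistent system on $D$, with solution set $A$, and let $v\le\alpha$ on $A$. Put $L:=(a_1,\dots,a_m)$ and $P:=b-\mathbb R^m_+$. We argue by induction on $\dim L(D)$.

Suppose that $P$ meets $\operatorname{ri}L(D)$, as it does when $\dim L(D)=0$. Then a certificate is provided by [18, Theorems 6.6 and 21.2], applied to the convex set $(L,v)(D)\subset\mathbb R^{m+1}$.

Otherwise, [18, Theorem 20.2] gives a hyperplane separating $P$ from $L(D)$ and not containing $L(D)$. Thus there is $\mu\in\mathbb R^m_+$ such that $g:=\sum_i\mu_i(a_i-b_i)$ is nonnegative on $D$ and not identically zero there. The exposed face $F:=\{y\in D\mid g(y)=0\}$ contains $A$ and satisfies (**E**), and $\dim L(F)<\dim L(D)$. By induction there is $\lambda\in\mathbb R_+^m$ with

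$$v-\alpha-\sum_i\lambda_i(a_i-b_i)\le0\quad\text{on }F.$$

By (**E**), the left-hand side is at most $\nu g$ on $D$ for some $\nu\ge0$. Hence $\lambda+\nu\mu$ is a certificate. $\square$

The induction above is a form of the facial reduction of Borwein and Wolkowicz [3].

**Theorem 3.2.** *For a nonempty closed convex set $C$, these statements are equivalent:*

(*i*) *$C$ is a Kuhn-Tucker set;*

(*ii*) *for all $x\in C$ and $u\in N_C(x)$, the face $F:=F_C(u)$ satisfies $N_F(x)=N_C(x)-\mathbb R_+u$;*

(*iii*) *$Q_C(x)$ has the Farkas property for all $x\in C$;*

(*iv*) *$L(Q_C(x))$ is polyhedral for all $x\in C$ and all $L$.*

**Proof.** [(*i*)⟹(*ii*)] This is (1) for the constraint $-u(y)\le-u(x)$.

[(*ii*)⟹(*iii*)] If $u$ attains its maximum on $Q_C(x)$, then the maximum is $0$, $u\in N_C(x)$, and the corresponding face is $Q_F(x)$ with $F=F_C(u)$. If $v\le\alpha$ on $Q_F(x)$, then $\alpha\ge0$ and $v\in N_F(x)$. So $v+\lambda u\le0$ on $Q_C(x)$ for some $\lambda\ge0$, and Theorem 3.1 applies.

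[(*iii*)⟹(*i*)] Let $v\in N_A(x)$. If $d\in Q_C(x)$ and $a_i(d)\le0$ for all active indices $i$, then $x+td\in A$ for small $t>0$, whence $v(d)\le0$. A certificate for this implication puts $v$ in the right-hand side of (1). The other inclusion in (1) is trivial.

[(*iii*)⟹(*iv*)] The cone $D:=L(Q_C(x))$ inherits the Farkas property. Suppose that $y\in(\operatorname{cl}D)\setminus D$. Describe the line $\mathbb Ry$ by finitely many homogeneous linear inequalities $c_j\le0$, each of which is an equality at $y$. Since $\langle y,\cdot\rangle\le0$ on $D\cap\mathbb Ry$, there are $\lambda_j\ge0$ with $\langle y,\cdot\rangle\le\sum_j\lambda_jc_j$ on $D$, hence on $\operatorname{cl}D$. Evaluation at $y$ gives $y=0$, which is absurd. So $L(Q_C(x))$ is closed for every $L$, and Lemma 2.2(*i*) applies.

[(*iv*)⟹(*iii*)] Use the classical Farkas' lemma on the image of $Q_C(x)$ under $L=(a_1,\dots,a_m,v)$. $\square$

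For a fixed system, (1) is known as the locally Farkas-Minkowski condition [8], the basic constraint qualification [16], or the strong CHIP of $C$ and a polyhedron [6]. Closedness criteria for a fixed system are given in [8, 9, 16]. Here only $C$ is fixed, and the system varies.

**Corollary 3.3.** *An exposed face $F$ of a Kuhn-Tucker set $C$ is a Kuhn-Tucker set, and its exposed faces are exposed faces of $C$.*

**Proof.** Let $F=F_C(u)$. A system on $F$ is a system on $C$ with one more active constraint, and $N_C(x)-\mathbb R_+u\subset N_F(x)$ for $x\in F$. This gives the first assertion. If $x\in F_F(u')$, then $u'+\lambda u\in N_C(x)$ for some $\lambda\ge0$, and $F_F(u')=F_C(u'+(\lambda+1)u)$. $\square$

Suppose that for each $u$ attaining its maximum $\beta$ on $C$ there is $\kappa$ with

$$\operatorname{dist}(y,F_C(u))\le\kappa\,(\beta-u(y))\quad\text{for all }y\in C,\tag{3}$$

that is, the maximizers are weakly sharp in the sense of [4]. Then (**E**) holds with $\lambda=\kappa\|v\|$, so $C$ is a Farkas set.

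**Example 3.4.** Let $C:=\{y\in X\mid |y_n|\le\rho_n\text{ for all }n\}$, where either $X=c_0$ and $\rho_n=1$, or $X=\ell^2$ and $\rho_n=n$. If $u=(u_n)\neq0$ attains its maximum at $x$, then $x_n=\rho_n\operatorname{sign}u_n$ on $I:=\{n\mid u_n\ne0\}$, so $I$ is finite. Replacing $y_n$ by $x_n$ for $n\in I$ moves any $y\in C$ into $F_C(u)$. This proves (3) with $\kappa=\max_{n\in I}|u_n|^{-1}$. Thus both sets are Farkas sets. The second one is the set of [7, Example 5.3].

**Example 3.5.** Let $x_n\to0$ weakly and $C:=\operatorname{cl}\operatorname{conv}\{\pm x_n\}$. Given $L$, finitely many of the vectors $Lx_n$ span the same subspace as all of them. Their symmetric convex hull is a neighbourhood of $0$ in that subspace, so it contains all but finitely many $Lx_n$. Hence $L(C)$ is a polytope, and $C$ is a Kuhn-Tucker set by Theorem 3.2(*iv*).

So every infinite-dimensional Banach space has infinite-dimensional compact Kuhn-Tucker sets. Another instance is the unit ball of $\ell^1$, regarded as a subset of $\ell^2$. It has empty relative interior. Its section by the plane spanned by $(2^{-n})$ and $(2^{-n}n)$ is not a polygon.

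## 4. Faces of Kuhn-Tucker Sets

In the next four lemmas, $C$ is a Kuhn-Tucker set.

**Lemma 4.1.** *Let $x\in F=F_C(u)$. There is $\varepsilon>0$ such that $u+w\in N_C(x)$ whenever $w\in Y_F^\perp$ and $\|w\|\le\varepsilon$. Consequently,*

$$\varepsilon\operatorname{dist}(y-x,Y_F)\le u(x-y)\quad\text{for all }y\in C.\tag{4}$$

**Proof.** The set $S:=\{w\in Y_F^\perp\mid u+w\in N_C(x)\}$ is closed and convex, and contains $0$. Each $w\in Y_F^\perp$ belongs to $N_F(x)$. By Theorem 3.2(*ii*), $w+\lambda u\in N_C(x)$ for some $\lambda\ge0$, and then $w/(\lambda+1)\in S$. So $S$ is absorbing in the Banach space $Y_F^\perp$, and by Baire's theorem it is a neighbourhood of $0$ there. Taking the supremum over $w$ in $w(y-x)\le u(x-y)$ gives (4). $\square$

**Lemma 4.2.** *No infinite strictly decreasing sequence of exposed faces of $C$ has a common point.*

**Proof.** Suppose that the faces $F_n=F_C(u_n)$, with $\|u_n\|\le1$, decrease strictly and all contain $x$. Put

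$$u:=\sum_{n\ge1}2^{-n}u_n,\qquad r_k:=\sum_{n>k}2^{-n}u_n.$$

Then $F:=F_C(u)=\bigcap_nF_n$, $r_k\in Y_F^\perp$, and $r_k\to0$. By Lemma 4.1, $u-2r_k\in N_C(x)$ for large $k$. But if $y\in F_k\setminus F_{k+1}$, then

$$(u-2r_k)(y-x)=-r_k(y-x)>0,$$

a contradiction. $\square$

The exposed faces containing a given point $x\in C$ are closed under finite intersections. By Lemma 4.2 there is a smallest one, which we denote by $C_x$. Every element of $N_C(x)$ is constant on $C_x$. If $F$ is an exposed face and $x\in\operatorname{ri}F$, then $C_x=F$.

**Lemma 4.3.** *Let $F_0$ be an exposed face of $C$, $x_0\in F_0$ and $\rho>0$. There is an exposed face $F\subset F_0$ of $C$ with $\operatorname{ri}F\neq\emptyset$ and $\operatorname{dist}(x_0,F)\le\rho$.*

**Proof.** Suppose that an exposed face $F_n$ and a point $x_n\in F_n$ have been chosen, and that $\operatorname{ri}F_n=\emptyset$. Apply Lemma 2.3(*i*) to $F_n-x_n$ in the Banach space $Y_{F_n}$. We obtain $x_{n+1}\in F_n$ with $\|x_{n+1}-x_n\|\le2^{-n-1}\rho$, and a functional which is not constant on $F_n$ and attains its maximum on $F_n$ at $x_{n+1}$. Its set of maximizers $F_{n+1}\subsetneq F_n$ is an exposed face of $C$, by Corollary 3.3.

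If this process never stopped, $\lim x_n$ would belong to every $F_n$, contrary to Lemma 4.2. The face at which it stops has the required properties. $\square$

**Lemma 4.4.** *Let $x\in C$, $F:=C_x=F_C(u)$, and let $q:X\to X/Y_F$ be the quotient map. Put*

$$R:=\{d\in Q_C(x)\mid u(d)\ge-1\}.$$

*Then $\Gamma:=\operatorname{cl}q(R)$ is weakly compact.*

**Proof.** The set $\Gamma$ is convex, contains $0$, and is bounded by (4). By Lemma 2.3(*ii*), it suffices to show that every $w\in Y_F^\perp=(X/Y_F)^*$ attains its supremum $s$ on $R$. If $s=0$, it does so at $0$. Assume that $s>0$.

Let $d\in Q_C(x)$. If $u(d)<0$, then $w(d)\le-s\,u(d)$ by homogeneity. If $u(d)=0$, then $d\in Y_F$ and $w(d)=0$. Hence $w':=w+su\in N_C(x)$, and $F_C(w')\supset F$ by the minimality of $F$.

Suppose that $F_C(w')=F$. Since $u\in Y_F^\perp$, Lemma 4.1 applied to $w'$ gives $w'-\eta u\in N_C(x)$ for some $\eta\in(0,s)$. Then $w\le s-\eta$ on $R$, which is false.

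So there is $y\in F_C(w')\setminus F$. The vector $d:=(y-x)/u(x-y)$ belongs to $R$ and satisfies $w(d)=s$. $\square$

**Theorem 4.5.** *A closed convex set $C$ with nonempty interior is a Kuhn-Tucker set if and only if it is locally polyhedral. In that case every exposed face of $C$ has nonempty relative interior.*

**Proof.** Condition (1) is local and holds for polyhedra, which proves sufficiency. Conversely, let $C$ be a Kuhn-Tucker set. We may assume that $rB_X\subset C$ for some $r>0$.

*Step 1. For each $x\in C$, the space $Y_{C_x}$ has finite codimension and $N_C(x)$ is finitely generated.*

This is clear at interior points. Let $x$ be a boundary point, and use the notation of Lemma 4.4. Then $u\neq0$, so $u(x)>0$. The set $R$ has nonempty interior, hence so has the weakly compact set $\Gamma$. Therefore $X/Y_F$ and $W:=Y_F^\perp$ are reflexive. Put

$$W_0:=\{w\in W\mid w(x)=0\},\qquad V:=\{w\in W_0\mid u\pm w\in N_C(x)\}.$$

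The set $V$ is closed, convex and symmetric. It is a neighbourhood of $0$ in $W_0$, by Lemma 4.1. It is bounded, because $r\|u+w\|\le(u+w)(x)=u(x)$ for $w\in V$. So $V$ is the unit ball of an equivalent norm on $W_0$.

Let $E\subset X^*$ be a subspace with basis $e_1,\dots,e_k$, and let $L=(e_1,\dots,e_k)$. In these coordinates, $N_C(x)\cap E$ is the polar of $L(Q_C(x))$, so it is polyhedral by Theorem 3.2. Taking subspaces $E$ that contain $u$, we see that the finite-dimensional sections of $V$ are polytopes.

A reflexive space does not contain $c_0$, so $\dim W_0<\infty$ by Lemma 2.4(*i*). Thus $\dim W<\infty$, and $N_C(x)=N_C(x)\cap W$ is polyhedral.

*Step 2. Every exposed face $G$ has nonempty relative interior.*

By Lemma 4.3, $G$ contains an exposed face $F$ with a point $x\in\operatorname{ri}F$. By Step 1, $Y_F$ has finite codimension. Choose $y_1,\dots,y_p\in G$ such that the vectors $y_j-x$ form a basis of $Y_G$ modulo $Y_F$. Then $\operatorname{conv}(F\cup\{y_1,\dots,y_p\})\subset G$ has nonempty interior in $x+Y_G$.

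*Step 3. If $N_C(x)=\operatorname{cone}\{e_1,\dots,e_k\}$, then $Q_C(x)$ equals $T:=\{d\mid e_i(d)\le0\text{ for all }i\}$.*

Clearly $Q_C(x)\subset T$. Given $d\in T$, put

$$I:=\{i\mid e_i(d)=0\},\qquad w:=\sum_{i\in I}e_i,\qquad G:=F_C(w),\qquad H:=\bigcap_{i\in I}\ker e_i.$$

Taking polars in $N_G(x)=N_C(x)-\mathbb R_+w$ gives $\operatorname{cl}Q_G(x)=T\cap H$. The point $d$ is interior to $T\cap H$ relative to $H$; in particular, $Y_G=H$. By Step 2, the convex set $Q_G(x)$ has nonempty interior in $H$, so it contains the interior of its closure. Hence $d\in Q_G(x)\subset Q_C(x)$.

*Step 4. The set $C-x$ coincides with $T$ near $0$.*

Write $X=M\oplus Z$, where $M:=\bigcap_i\ker e_i$ and $\dim Z<\infty$. Then $T=M+(T\cap Z)$. By Step 3, the closed convex set $(C-x)\cap M$ is absorbing in $M$, so it is a neighbourhood of $0$ in $M$. By Step 3 and Lemma 2.2(*ii*), $(C-x)\cap Z$ coincides with $T\cap Z$ near $0$. Every sufficiently small $d\in T$, with components $d'\in M$ and $d''\in Z$, is therefore the midpoint of the points $2d'$ and $2d''$ of $C-x$. $\square$

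We can now describe Kuhn-Tucker sets without assuming that they have interior points.

**Theorem 4.6 (Structure theorem).** *Let $C$ be a Kuhn-Tucker set. The exposed faces with nonempty relative interior have dense union in $C$. If $F=F_C(u)$ is one of them and $x\in\operatorname{ri}F$, then:*

(*i*) *$F-x$ is locally polyhedral in $Y_F$;*

(*ii*) *for every $\gamma\in\mathbb R$, the image of $\{y\in C\mid u(y)\ge\gamma\}$ in $X/Y_F$ is relatively weakly compact;*

(*iii*) *if $F$ is bounded, then $Y_F$ has an equivalent polyhedral norm. If, in addition, $\dim Y_F=\infty$, then $x+J(B_{c_0})\subset F$ for some isomorphic embedding $J:c_0\to X$.*

**Proof.** Density follows from Lemma 4.3, and (*i*) from Corollary 3.3 and Theorem 4.5. Since $F=C_x$ and the set in (*ii*) is contained in $x+tR$ for large $t$, Lemma 4.4 gives (*ii*).

If $F$ is bounded, then $(F-x)\cap(x-F)$ is the unit ball of an equivalent norm on $Y_F$. Its finite-dimensional sections are compact and locally polyhedral, hence polytopes. Lemma 2.4(*i*) and a rescaling of the embedding complete the proof. $\square$

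**Corollary 4.7.** *For a separable Banach space $X$, these statements are equivalent:*

(*i*) *$X$ contains a bounded Farkas set with nonempty interior;*

(*ii*) *$X$ contains a bounded Kuhn-Tucker set with nonempty interior;*

(*iii*) *$X$ has an equivalent polyhedral norm.*

**Proof.** [(*i*)⟹(*ii*)] is clear, and [(*ii*)⟹(*iii*)] is Theorem 4.6(*iii*) with $F=C$.

[(*iii*)⟹(*i*)] With the norm and the sequence of Lemma 2.4(*ii*), put $g_n:=(1+1/n)h_n$ and $C:=\{x\mid g_n(x)\le1\text{ for all }n\}$. Then $\frac12B_X\subset C$. Each $x\in C$ satisfies $\limsup g_n(x)\le\|x\|<1$. As $\|g_n\|\le2$, the set $C$ is locally polyhedral, and Theorem 4.5 applies.

Let $F=F_C(u)$ be an exposed face and $x\in\operatorname{ri}F$. There is $\theta>0$ such that, for each $n$, either $g_n(x)\le1-\theta$ or $g_n(x)=1$. In the latter case $g_n=1$ on $x+Y_F$. Given $y\in C$ and $z\in x+Y_F$, put

$$\eta:=\|y-z\|,\qquad s:=\frac{2\eta}{2\eta+\theta},\qquad z':=(1-s)z+sx.$$

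If $g_n(x)\le1-\theta$, then $g_n(z')\le(1-s)(1+2\eta)+s(1-\theta)=1$. So $z'\in C\cap(x+Y_F)=F$, and

$$\|y-z'\|\le\eta+2s\le(1+4/\theta)\eta.$$

Taking the infimum over $z$ and using (4), we obtain (3). $\square$

The perturbation of $(h_n)$ used here is due to Fonf (see [12, Lemma 3]). Notions of polyhedrality for unit balls, including local ones, are compared in [13] and [5].

## 5. Existence of Minimizers

**Proposition 5.1.** *For a nonempty bounded closed convex set $C$, these statements are equivalent:*

(*i*) *every finite linear system on $C$, consistent or not, satisfies* (**C**);

(*ii*) *$C$ is a weakly compact Kuhn-Tucker set;*

(*iii*) *$L(C)$ is a polytope for every $L$.*

**Proof.** [(*i*)⟹(*ii*)] The set $C$ is a Farkas set. Suppose that some $v\in X^*$ does not attain its supremum $\alpha$ on $C$. Then $\{-v(x)\le-\alpha;\ x\in C\}$ is inconsistent, so $(0,-1)\in K$ by Lemma 2.1 and (**C**). This means that $1\le\lambda(\alpha-v)$ on $C$ for some $\lambda\ge0$, which is impossible. Now apply Lemma 2.3(*ii*).

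[(*ii*)⟹(*i*)] If $\sigma$ is consistent, every $v\in X^*$ attains its maximum on $A$, and (1) yields the certificates (2).

If $\sigma$ is inconsistent, the compact convex set $(a_1,\dots,a_m)(C)$ is disjoint from $b-\mathbb R_+^m$. Separation gives $\mu\in\mathbb R^m_+$ with $\sum_i\mu_i(a_i-b_i)\ge1$ on $C$. Since $C$ is bounded, every $(v,\alpha)$ satisfies (2) with $\lambda$ a large multiple of $\mu$. Thus $K=X^*\times\mathbb R$.

[(*ii*)⟺(*iii*)] We have $Q_{L(C)}(Lx)=L(Q_C(x))$. So (*ii*) implies (*iii*) by Theorem 3.2 and Lemma 2.2(*ii*). The converse follows from Theorem 3.2 and Lemma 2.3(*ii*). $\square$

**Theorem 5.2 (Dichotomy).** *Let $C$ be a bounded Kuhn-Tucker set in a Banach space $X$. Exactly one of the following alternatives holds:*

(*a*) *$C$ is weakly compact, and so has all the properties in Proposition 5.1;*

(*b*) *$x+J(B_{c_0})\subset C$ for some $x\in C$ and some isomorphic embedding $J:c_0\to X$.*

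**Proof.** The alternatives exclude each other, because $J(B_{c_0})$ is closed and convex but not weakly compact. Take a face $F$ as in Theorem 4.6. If $\dim Y_F=\infty$, then (*b*) holds by part (*iii*) of that theorem.

If $\dim Y_F<\infty$, let $\pi$ be a continuous projection onto $Y_F$. The set $\pi(C)$ is relatively compact. The operator $\operatorname{Id}-\pi$ factors continuously through $X/Y_F$, so $(\operatorname{Id}-\pi)(C)$ is relatively weakly compact by part (*ii*). The closed convex set $C$ is contained in the sum of these two sets, and (*a*) follows. $\square$

Under alternative (*b*), the Kuhn-Tucker rule need not imply Farkas' lemma.

**Example 5.3.** In $\mathbb R\times c_0$, which is isomorphic to $c_0$, let

$$C:=\{(t,y)\mid 0\le t\le1,\ |y_n|\le\min\{2,1+nt\}\text{ for all }n\}.$$

Near any point of $C$ we have $|y_n|<1$ for all $n$ beyond a fixed index, and the corresponding constraints follow from $t\ge0$. So $C$ is bounded and locally polyhedral, hence a Kuhn-Tucker set.

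The system $\{t\le0;\ (t,y)\in C\}$ has solution set $\{0\}\times B_{c_0}$. On this set,

$$v(t,y):=\sum_n n^{-2}y_n\le\alpha:=\sum_n n^{-2}.$$

Suppose that $v-\alpha\le\lambda t$ on $C$. Take $t=1/k$, and let $y_n=1+n/k$ for $n\le k$, $y_n=1$ for $k<n\le p$, and $y_n=0$ for $n>p$. Letting $p\to\infty$ gives $\lambda\ge\sum_{n\le k}1/n$ for every $k$, which is impossible. Hence $C$ is not a Farkas set.

**Theorem 5.4 (Characterization of spaces without $c_0$).** *For a Banach space $X$, these statements are equivalent:*

(*i*) *$X$ contains no isomorphic copy of $c_0$;*

(*ii*) *every bounded Kuhn-Tucker set in $X$ is weakly compact;*

(*iii*) *every bounded Kuhn-Tucker set in $X$ is a Farkas set;*

(*iv*) *on every bounded Farkas set in $X$, the inconsistent finite linear systems also satisfy* (**C**);

(*v*) *every proper lower semicontinuous convex function on $X$ attains its infimum on every bounded Farkas set.*

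*When they hold, a nonempty bounded closed convex set is a Kuhn-Tucker set, or equivalently a Farkas set, if and only if all its finite-dimensional continuous linear images are polytopes.*

**Proof.** [(*i*)⟹(*ii*)] This follows from Theorem 5.2.

[(*ii*)⟹(*iii*), (*iv*), (*v*)] Use Proposition 5.1 and the weak lower semicontinuity of lower semicontinuous convex functions. Proposition 5.1 also gives the last assertion.

[(*iii*), (*iv*) or (*v*)⟹(*i*)] Suppose that $X$ contains a copy of $c_0$. The image in $X$ of the set of Example 5.3 violates (*iii*). The image of $B_{c_0}$ is a bounded Farkas set by Example 3.4, and it is not weakly compact. It violates (*iv*) by Proposition 5.1, and (*v*) by Lemma 2.3(*ii*). $\square$

Ernst and Théra [10] studied when the normal cone formula implies its global counterpart for pairs of convex sets in Euclidean spaces. There the obstruction is a half-strip in the boundary, so it requires unbounded sets. Statement (*iii*) shows that, for finite linear systems on bounded sets, $c_0$ is the only obstruction.

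Boundedness cannot be replaced in Theorem 5.4 by the condition $C^\infty=\{0\}$ on the recession cone. The second set in Example 3.4 is a Farkas set in $\ell^2$ with no nonzero recession direction, and $\sum_n y_n/n$ is unbounded below on it [7, Example 5.3]. One bounded exposed face is enough to rule out this behaviour.

**Corollary 5.5.** *Assume that $X$ contains no copy of $c_0$, and let $C$ be a Kuhn-Tucker set having a bounded exposed face. Then every nonempty closed convex set $A\subset C$ with $A^\infty=\{0\}$ is weakly compact.*

**Proof.** By Lemma 4.3 and Theorem 4.6(*iii*), the bounded face contains a finite-dimensional compact exposed face. The latter has an exposed point $x$, and $\{x\}=F_C(u)$ for some $u$, by Corollary 3.3. By Lemma 4.4, the set $\Gamma=\operatorname{cl}R$ is weakly compact in $X$.

Suppose that $t_n:=u(x-y_n)\to\infty$ for some $y_n\in A$. The points $(y_n-x)/t_n\in\Gamma$ have a weak cluster point $d$, and $u(d)=-1$. For $z\in A$ and $s>0$, the points $z+(s/t_n)(y_n-z)$ eventually belong to $A$, and they cluster weakly at $z+sd$. Hence $0\ne d\in A^\infty$, a contradiction. So $A\subset x+t\Gamma$ for some $t>0$. $\square$

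Thus, for these constraint sets, the recession condition of [7] guarantees the existence of minimizers in convex programs with arbitrarily many constraints. In [7, Proposition 5.1] this is obtained for Euclidean spaces.

**Remark 5.6.** Theorem 5.4 also applies to infinite convex systems. Let $\{f_t(x)\le0,\ t\in T;\ x\in C\}$ be a consistent system with proper lower semicontinuous convex functions $f_t$ and solution set $A$. Assume that it satisfies the closed cone qualification of [7]. By [7, Theorem 4.1], its characteristic cone is then $\operatorname{epi}\delta_A^*$. Adding finitely many linear inequalities produces the characteristic cone of a finite linear system on $A$.

Hence the qualification survives all consistent additions of this kind if and only if $A$ is a Farkas set. When $A$ is bounded and $X$ contains no copy of $c_0$, this happens exactly when every $L(A)$ is a polytope. In that case every proper lower semicontinuous convex function attains its infimum on $A$.

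## References

[1] E. Bishop, R. R. Phelps: The support functionals of a convex set, Proc. Sympos. Pure Math. 7 (1963) 27–35.

[2] J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems, Springer, New York (2000).

[3] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[4] J. V. Burke, M. C. Ferris: Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993) 1340–1359.

[5] C. A. De Bernardi, H. del Río, T. Russo, J. Somaglia: Polyhedral normed spaces: the structural theorem and locally finite tilings, arXiv:2609.29279 (2026).

[6] F. Deutsch, W. Li, J. D. Ward: A dual approach to constrained interpolation from a convex subset of Hilbert space, J. Approx. Theory 90 (1997) 385–414.

[7] N. Dinh, M. A. Goberna, M. A. López: From linear to convex systems: consistency, Farkas' lemma and applications, J. Convex Analysis 13 (2006) 113–133.

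[8] N. Dinh, M. A. Goberna, M. A. López, T. Q. Son: New Farkas-type constraint qualifications in convex infinite programming, ESAIM Control Optim. Calc. Var. 13 (2007) 580–597.

[9] N. Dinh, M. A. Goberna, M. Volle: Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226 (2025).

[10] E. Ernst, M. Théra: Boundary half-strips and the strong CHIP, SIAM J. Optimization 18 (2007) 834–852.

[11] V. P. Fonf: Polyhedral Banach spaces, Math. Notes 30 (1981) 809–813.

[12] V. P. Fonf, A. J. Pallarés, R. J. Smith, S. Troyanski: Polyhedrality in pieces, arXiv:1302.0160 (2013).

[13] V. P. Fonf, L. Veselý: Infinite-dimensional polyhedrality, Canad. J. Math. 56 (2004) 472–494.

[14] R. C. James: Weakly compact sets, Trans. Am. Math. Soc. 113 (1964) 129–140.

[15] V. Klee: Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

[16] C. Li, K. F. Ng, T. K. Pong: Constraint qualifications for convex inequality systems with applications in constrained optimization, SIAM J. Optimization 19 (2008) 163–187.

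[17] H. Mirkil: New characterizations of polyhedral cones, Canad. J. Math. 9 (1957) 1–4.

[18] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).
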